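\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Characterizing Square Root Group Privacy\\ by Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian differential privacy (DP) in general degrades linearly in the size $g$ of a group. For DP-SGD with batch clipping and shuffling it degrades only as $\sqrt g$. We show that, up to a small statistical distance, the mechanisms with this property are the pure DP mechanisms. If a mechanism on $N$ samples is $G_{\mu\sqrt g}$-DP for all $g$, then on every data set it is within total variation distance $\beta$ of one $(\epsilon,0)$-DP mechanism, where $\epsilon\le \mu^2/2+\mu\sqrt{2\ln(3N/\beta)}+2\beta$. This holds for every data domain and output space. Conversely, $(\epsilon,0)$-DP implies $G_{\sqrt{8\epsilon g}}$-DP. For fixed $\mu$ and small fixed $\beta$ our bound on $\epsilon$ is optimal up to an additive constant. If $\epsilon$ is held constant instead, the worst-case overhead in i.i.d.\ samples is $\Theta(e^{\mu\sqrt{2\ln N}})=N^{o(1)}$. For every exponent above $1/2$ both costs become polynomial in $N$. We also determine the optimal error of convex optimization under a $\sqrt g$ guarantee, which shows that no algorithm combines this guarantee with the worst-case accuracy of DP-SGD.
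\end{abstract}

\section{Introduction}

DP-SGD \citep{abadi} protects the individual samples of a training set by clipping gradients and adding Gaussian noise. Often a group of samples needs protection, for instance all samples of one person or household. In the $f$-DP framework \citep{dong}, a $G_\mu$-DP mechanism is $G_{\mu g}$-DP for groups of size $g$, and the factor $g$ cannot be improved in general.

Van Dijk, Nguyen, Nguyen and Nguyen \citep{vandijk} found a variant of DP-SGD that does better. It runs an arbitrary optimizer on each batch of a shuffled data set, clips the result once, and adds noise with multiplier $\sigma$. After $E$ epochs this \emph{batch clipping} algorithm is
\begin{equation}\label{eq:root}
G_{\mu\sqrt g}\mbox{-DP for groups of every size } g,
\end{equation}
with $\mu=\sqrt E/\sigma$. They also point out that their analysis gives up amplification by subsampling, and therefore does not improve on the standard accounting of DP-SGD. This leaves a basic question open. Is (\ref{eq:root}) a guarantee that a better algorithm or proof could provide at little cost? Which computations admit it at all?

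We answer this for all mechanisms. Guarantee (\ref{eq:root}) is produced by Gaussian noise and allows unbounded privacy loss. Nevertheless, it is essentially \emph{pure} DP, that is, $(\epsilon,\delta)$-DP with $\delta=0$ \citep{dmns}. Our contributions are as follows.

\medskip\noindent
{\bf Equivalence with Pure DP:} The usual conversion turns $G_\mu$-DP into $(\epsilon,\delta)$-DP with $\epsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$. Theorem \ref{thm:main} says that under (\ref{eq:root}) one may evaluate this formula at $\delta=\beta/(3N)$ and then \emph{drop $\delta$}. The cost is a change of at most $\beta$ in each output distribution and $2\beta$ in $\epsilon$. Nothing is assumed about how the mechanism works, and no dimension or domain size appears. It even suffices that one R\'enyi divergence grows linearly in $g$. In the other direction, every pure DP mechanism satisfies (\ref{eq:root}).

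\medskip\noindent
{\bf Sample Complexity and Matching Lower Bounds:} For constant $\mu$, every statistical task that can be solved under (\ref{eq:root}) with $N$ samples can be solved under $(1,0)$-DP with $O(Ne^{\mu\sqrt{2\ln N}})$ samples (Theorem \ref{thm:samples}). One example shows that this is optimal up to a constant factor, and that our $\epsilon$ is optimal up to an additive constant (Theorem \ref{thm:tight}). The equivalence breaks down if $\sqrt g$ is replaced by a higher power of $g$, or if only the Kullback--Leibler divergence is controlled. See Table \ref{tab:main}.

\medskip\noindent
{\bf Consequences for Generalized DP-SGD:} For convex Lipschitz losses in dimension $D$, the optimal excess empirical risk under (\ref{eq:root}) is $\Theta(\min\{1,D/(\mu^2N)\})$. Noisy gradient descent attains $O(\sqrt D/(\mu N))$ when only individuals are protected. So no sampler, clipping rule or proof technique gives (\ref{eq:root}) at no cost. On the positive side, the whole transcript of batch clipping is close to a pure DP mechanism, and batch clipping can simulate every mechanism satisfying (\ref{eq:root}) with polynomially many samples.

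\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
guarantee for all group sizes $g$ & pure $\epsilon$ on the same data set & i.i.d.\ samples for a given $\epsilon\le1$\\
\hline\hline
$G_{\mu\sqrt g}$-DP & $\mu\sqrt{2\ln N}+O(1)$ & $\Theta(Ne^{\mu\sqrt{2\ln N}}/\epsilon)$\\
$D_\omega\le\tau g$ for one order $\omega>1$ & $(\ln N)/(\omega-1)+O(1)$ & $\Theta(N^{\omega/(\omega-1)}/\epsilon)$\\
$G_{\mu g^\kappa}$-DP with $1/2<\kappa\le1$ & $(1+o(1))\,\mu^2N^{2\kappa-1}/2$ & $\Omega(N^{2\kappa}/\epsilon)$\\
$D_1\le\tau g$ (Kullback--Leibler) & $\Omega(N)$ & $2^{\Omega(N)}$\\
\hline
\end{tabular}
\caption{Worst-case cost of replacing a mechanism on $N$ samples by a pure DP mechanism within total variation distance $\beta$. The parameters $\mu,\omega,\tau,\kappa$ and $\beta\le1/5$ are fixed and $N\to\infty$.}
\label{tab:main}
\end{table}

\medskip\noindent
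{\bf Outline:} We discuss earlier work in Section \ref{sec:rel}, fix the model in Section \ref{sec:model}, and recall three facts on $f$-DP in Section \ref{sec:fdp}. Section \ref{sec:analysis} explains the construction and states the results. All proofs are in Appendices \ref{app:lemmas}--\ref{app:online}.

\section{Related Work}\label{sec:rel}

A $\sqrt g$ dependency was proved for locally private protocols by Bun, Nelson and Stemmer \citep{bns}, who call it advanced grouposition. They also show that a non-interactive local protocol with approximate DP is statistically close to one with pure DP. This is the result closest to ours. Their transformation repairs each user's randomizer separately. It does not apply to a central mechanism, or to batch clipping over several epochs, where batches overlap. We show that the group privacy guarantee alone is enough. Group privacy for specific subsampled mechanisms is analyzed in \citep{schuchardt}.

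An $(\epsilon,\delta)$-DP guarantee lets one repair any single pair of neighboring output distributions, but these repairs need not come from one mechanism. Conversions to pure DP by randomized post-processing \citep{lin} need a $\delta$ that is exponentially small in the dimension or bit length of the output. Bun and Steinke \citep{bs} convert zero-concentrated DP to pure DP for the estimation of vector-valued averages, using quadratically many samples. Their hypothesis corresponds to $\kappa=1$ in Table \ref{tab:main}.

Our construction combines two known ideas. The first is to take a distance-penalized envelope of output densities. Borgs, Chayes, Smith and Zadik \citep{bcsz} use a lower envelope to extend a pure DP mechanism to all inputs. Fitzsimons \citep{fitzsimons} uses an upper envelope with R\'enyi moment bounds to obtain a pure DP version of private multiplicative weights. The second idea is to look only at sub-data sets of the input, which avoids a dependency on the data domain \citep{cd,few}. Our step is to compose two one-sided envelopes over sub-data sets, and to show that (\ref{eq:root}) controls their mass with the optimal constant.

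The simulation by batch clipping in Proposition \ref{prop:batch} adapts the correlated sampling technique of \citep{gkm,stability}. We do not claim that technique as new.

\section{Framework}\label{sec:model}

\noindent
{\bf Data Sets and Groups:} A data set is a vector $d=(\xi_1,\ldots,\xi_N)\in X^N$. We fix an element $\bot\in X$, called the blank. For $S\subseteq[N]=\{1,\ldots,N\}$, the data set $d^{-S}$ is obtained by setting $\xi_i=\bot$ for all $i\in S$. We write $d^{-i}$ for $d^{-\{i\}}$. Removing a group $S$ means passing from $d$ to $d^{-S}$.

\medskip\noindent
{\bf Mechanisms:} A mechanism $\M$ assigns to each $d$ a probability distribution $\M(d)$ on an arbitrary measurable space. It is \emph{$\epsilon$-DP}, or pure DP, if
$$e^{-\epsilon}\M(d^{-i})\le\M(d)\le e^{\epsilon}\M(d^{-i})\quad\mbox{for all } d \mbox{ and } i.$$
We write $\M(P^N)$ for the output distribution on $N$ independent samples from $P$. In statements about such samples we take $X$ countable, to avoid questions of measurability.

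\medskip\noindent
{\bf Replacing Samples:} Any element of $X$ can serve as $\bot$, so a guarantee for replacing $g$ samples implies the same guarantee for removing them. Conversely, a replacement is a removal followed by an insertion, which at most doubles $\epsilon$ or $\mu$. The choice of convention therefore only changes constant factors in these two parameters.

\medskip\noindent
{\bf Generalized DP-SGD:} In the algorithm of \citep{vandijk} with shuffling, each of $E$ epochs permutes the data set at random and splits it into rounds of $m$ batches $B_1,\ldots,B_m$ with $s$ samples each. A round transmits
\begin{equation}\label{eq:update}
\bar U=\sum_{h=1}^m[\A(w,B_h)]_C+\mathcal N(0,(2C\sigma)^2{\bf I}).
\end{equation}
Here $[\cdot]_C$ clips to norm $C$, the algorithm $\A$ is arbitrary and may vary with the round, and the model $w$ is computed from earlier transmissions. Batch clipping is the case $m=1$.

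Fix the permutations and a group of size $g$, and let $k_t\le m$ batches in round $t$ meet the group. That round is $G_{k_t/\sigma}$-DP for the group, and $\sum_tk_t^2\le mgE$. By composition \citep{dong} the transcript satisfies (\ref{eq:root}) with $\mu=\sqrt{mE}/\sigma$. This is the argument of \citep{vandijk}.

\section{Background $f$-DP}\label{sec:fdp}

The trade-off function $T(P,Q)(\alpha)$ is the least Type II error of a test of $P$ against $Q$ with Type I error at most $\alpha$. Let $\Phi$ be the standard normal distribution function and let $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. This is the trade-off function of two Gaussians with identity covariance whose means are at distance $\mu$. For densities $p,q$ and $\omega>1$, the R\'enyi divergence is
$$D_\omega(P\|Q)=\frac1{\omega-1}\ln\int p^\omega q^{1-\omega},$$
and $D_1$ is the Kullback--Leibler divergence. We use three facts from \citep{dong}.
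\begin{itemize}
\item[(F1)] If $T(P,Q)\ge G_\mu$, then $T(Q,P)\ge G_\mu$, and $D_\omega(P\|Q)\le\omega\mu^2/2$ for all $\omega\ge1$.
\item[(F2)] If $T(P,Q)\ge G_\mu$ and $T(Q,R)\ge G_{\mu'}$, then $T(P,R)\ge G_{\mu+\mu'}$.
\item[(F3)] If $e^{-a}Q\le P\le e^aQ$, then $T(P,Q)$ is at least the piecewise linear function through $(0,1)$, $(c,c)$ and $(1,0)$, where $c=1/(1+e^a)$.
\end{itemize}

\section{DP Analysis}\label{sec:analysis}

Let $p_d$ be the density of $\M(d)$. Pure DP asks that $\ln p_d(y)$ be $\epsilon$-Lipschitz in $d$ for every output $y$. One can enforce this by maximizing $p_{d'}(y)$ over all data sets $d'$, with a penalty for their distance to $d$. But the number of data sets near $d$ grows with $|X|$, and the mass of this envelope need not be bounded.

We enforce the two Lipschitz inequalities one after the other, using removals only:
\begin{equation}\label{eq:env}
l_d=\min_{S\subseteq[N]}e^{\epsilon|S|}\,p_{d^{-S}},\qquad
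u_d=\max_{S\subseteq[N]}e^{-\epsilon|S|}\,l_{d^{-S}}.
\end{equation}
After the first step, removing a sample cannot lower the density by much. After the second step it cannot raise it by much. The second step preserves the first property because removals commute.

It remains to bound the mass that was moved. There are at most $N^g$ groups of size $g$. Under (\ref{eq:root}), the privacy loss of one such group exceeds $\epsilon g$ with probability at most $\eta^g$, where $\eta=\exp(-(\epsilon-\mu^2/2)^2/(2\mu^2))$. Both quantities are exponential in $g$, so all group sizes are handled at once when $N\eta$ is small. This is where the square root is needed.

\begin{definition}
A mechanism $\M$ is \emph{$G_{\mu(g)}$-DP for all groups} if $T(\M(d),\M(d^{-S}))\ge G_{\mu(|S|)}$ for all $d$ and $S$. It is \emph{$(\omega,\tau g)$-RDP for all groups} if both $D_\omega(\M(d)\|\M(d^{-S}))$ and $D_\omega(\M(d^{-S})\|\M(d))$ are at most $\tau|S|$ for all $d$ and $S$.
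\end{definition}

\begin{definition}
Let $\M$ be a mechanism on $X^N$. A mechanism $\M'$ on $X^N$ is \emph{$\beta$-close} to $\M$ if $\TV(\M(d),\M'(d))\le\beta$ for all $d$. A mechanism $\M'$ on $X^{N'}$ \emph{$\beta$-simulates} $\M$ if $\TV(\M(P^N),\M'(P^{N'}))\le\beta$ for all distributions $P$ on $X$.
\end{definition}

In both cases $\M'$ inherits the corresponding accuracy guarantees of $\M$, with failure probability larger by at most $\beta$.

\begin{theorem}\label{thm:main}
Let $\M$ be a mechanism on $X^N$ and let $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\M$ is $G_{\mu\sqrt g}$-DP for all groups, then it is $\beta$-close to an $(\epsilon_0+\min\{\epsilon_0,2\beta\})$-DP mechanism, where
\begin{equation}\label{eq:eps0}
\epsilon_0=\frac{\mu^2}2+\mu\sqrt{2\ln(3N/\beta)}.
\end{equation}
\item[(b)] If $\M$ is $(\omega,\tau g)$-RDP for all groups for one order $\omega>1$, then the same conclusion holds with
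\begin{equation}\label{eq:eps0R}
\epsilon_0=\tau+\frac{\ln(3N/\beta)}{\omega-1}.
\end{equation}
\item[(c)] If $\M$ is $\epsilon$-DP, then it is $G_{\sqrt{8\epsilon g}}$-DP for all groups.
\end{itemize}
\end{theorem}

Part (c) is the easy direction. It follows from the known conversion of pure DP to Gaussian DP \citep{liu}.

\begin{theorem}\label{thm:samples}
Let $\M$, $\beta$ and $\epsilon_0$ be as in Theorem \ref{thm:main}(a) or (b), and let $\epsilon\in(0,1]$. Then $\M$ is $2\beta$-simulated by an $\epsilon$-DP mechanism on
$$N'=\left\lceil\frac{2Ne^{\epsilon_0+2\beta}}{\beta\epsilon}\right\rceil$$
samples. In case (a), with $\mu$ and $\beta$ fixed, $N'=O(Ne^{\mu\sqrt{2\ln N}}/\epsilon)$.
\end{theorem}

For the lower bounds, let $\epsilon^*(\M)$ be the infimum of all $\epsilon$ such that $\M$ is $1/5$-close to an $\epsilon$-DP mechanism. For $\epsilon\in(0,1]$, let $N^*_\epsilon(\M)$ be the least number of samples with which an $\epsilon$-DP mechanism $1/5$-simulates $\M$.

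\begin{theorem}\label{thm:tight}
In each of the following cases there is a mechanism $\M$ on $N$ samples, with finite domain and range, that has the stated properties.
\begin{itemize}
\item[(a)] Let $N\ge16$, and let $\mu>0$ be such that $\epsilon_1=\mu^2/2+\mu\,\Phi^{-1}(1-8/N)$ is at least $10$. Then $\M$ is $G_{\mu\sqrt g}$-DP for all groups, and
$$\epsilon^*(\M)\ge\epsilon_1-6,\qquad N^*_\epsilon(\M)\ge\frac{Ne^{\epsilon_1}}{4000\,\epsilon}.$$
\item[(b)] Fix $\omega>1$ and $\tau>0$. Then $\M$ is $(\omega,\tau g)$-RDP for all groups, $\epsilon^*(\M)\ge(\ln N)/(\omega-1)-O(1)$, and $N^*_\epsilon(\M)=\Omega(N^{\omega/(\omega-1)}/\epsilon)$.
\item[(c)] Fix $\tau>0$. Then $\M$ is $(1,\tau g)$-RDP for all groups, $\epsilon^*(\M)=\Omega(N)$, and $N^*_\epsilon(\M)\ge2^{\Omega(N)}$.
\item[(d)] Fix $\mu>0$ and $\kappa\in(1/2,1]$. Then $\M$ is $G_{\mu g^\kappa}$-DP for all groups, $\epsilon^*(\M)\ge(1-o(1))\mu^2N^{2\kappa-1}/2$, and $N^*_\epsilon(\M)=\Omega(N^{2\kappa}/\epsilon)$.
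\end{itemize}
\end{theorem}

For fixed $\beta$, both $\Phi^{-1}(1-8/N)$ and $\sqrt{2\ln(3N/\beta)}$ equal $\sqrt{2\ln N}+o(1)$. Hence $\epsilon_0-\epsilon_1=o(\mu)$, and neither coefficient in (\ref{eq:eps0}) can be improved. The bound on $\epsilon^*$ in (d) is matched by Theorem \ref{thm:main}(a) with $\mu N^{\kappa-1/2}$ in place of $\mu$. This gives all entries of Table \ref{tab:main}.

We now return to generalized DP-SGD. By Section \ref{sec:model} and Theorem \ref{thm:main}(a), the transcript of batch clipping with shuffling is $\beta$-close to an $\epsilon$-DP mechanism with
$$\epsilon\le\frac{E}{2\sigma^2}+\frac{\sqrt{2E\ln(3N/\beta)}}{\sigma}+2\beta,$$
for any inner algorithm and any model dimension. So noise of order $\sqrt{E\ln N}$ suffices for constant $\epsilon$ with $\delta=0$. Algorithms with a $\sqrt g$ guarantee also share the accuracy limits of pure DP.

\begin{proposition}\label{prop:erm}
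Consider minimizing $\frac1N\sum_if(w,\xi_i)$ over the unit ball of $\mathbb R^D$, for losses that are convex and $1$-Lipschitz in $w$. Let $\mu\le1/2$. The optimal worst-case expected excess risk of mechanisms that are $G_{\mu\sqrt g}$-DP for all groups is $\Theta(\min\{1,D/(\mu^2N)\})$.
\end{proposition}

The next result closes the circle. Up to polynomial factors in the number of samples, pure DP, square root group privacy and batch clipping with constant $\sqrt E/\sigma$ solve the same statistical tasks.

\begin{proposition}\label{prop:batch}
Fix $\mu,\sigma>0$ and $\beta\in(0,1)$. Every mechanism on $N\ge2$ samples that is $G_{\mu\sqrt g}$-DP for all groups is $\beta$-simulated by one epoch of batch clipping with shuffling, public randomness and post-processing. The batch size is $O(N^2)$ and the number of rounds is $O(N\ln N)$.
\end{proposition}

Theorem \ref{thm:main} treats a transcript as one output, so it assumes a fixed strategy for the server. If each round must be answered before the server chooses its next message, we obtain a weaker bound.

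\begin{proposition}\label{prop:online}
Let an interactive mechanism with $R$ rounds, given by conditional densities, be $G_{\mu\sqrt g}$-DP for all groups against every server strategy. Let $\epsilon_0$ be as in (\ref{eq:eps0}). There is one interactive mechanism which, against every strategy, is $3\beta$-close to it and is $\epsilon$-DP with $\epsilon=\max\{\epsilon_0,\ln(N/\beta)\}+\ln(R/\beta)$.
\end{proposition}

\section{Conclusion}

For constant parameters, square root group privacy and pure DP have the same sample complexity up to a factor $N^{o(1)}$, and we determined this factor up to a constant. The equivalence is information-theoretic. It replaces the given mechanism by a nearby one, and evaluating (\ref{eq:env}) involves $2^N$ densities. We leave open for which algorithms this can be done efficiently, and whether Proposition \ref{prop:online} holds with $\epsilon=O(\epsilon_0)$.

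\appendix

\section{Helpful Lemmas}\label{app:lemmas}

In the first two lemmas, $p_d$ is a density of $\M(d)$ with respect to a measure that does not depend on $d$. We fix a finite nonnegative version of each $p_d$ and define $l_d$ and $u_d$ pointwise by (\ref{eq:env}). Each involves finitely many densities and is therefore measurable. We write $(x)_+=\max\{x,0\}$.

\begin{lemma}\label{lem:lip}
For all $\epsilon\ge0$, $d$ and $i$, we have $l_d\le e^\epsilon l_{d^{-i}}$ and $e^{-\epsilon}u_{d^{-i}}\le u_d\le e^\epsilon u_{d^{-i}}$.
\end{lemma}

\begin{lemma}\label{lem:mass}
Let $\M$ be $(\omega,\tau g)$-RDP for all groups with $\omega>1$. Let $\beta\in(0,1)$, and use $\epsilon=\epsilon_0$ from (\ref{eq:eps0R}) in (\ref{eq:env}). Then, for every $d$,
$$\int(p_d-u_d)_+\le\int(p_d-l_d)\le\beta/2\qquad\mbox{and}\qquad\int(u_d-p_d)_+\le\beta/2.$$
\end{lemma}

The third lemma is a form of amplification by subsampling \citep{klnrs}. Drawing exactly $N$ samples would cost a factor $e^{2\epsilon'}$, because one sample then replaces another. Inserting a random number of blanks reduces this to $e^{\epsilon'}$, which we need to match the lower bound.

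\begin{lemma}\label{lem:sub}
Let $\M'$ be $\epsilon'$-DP on $X^N$, let $\beta\in(0,1)$ and let $N'\ge2N$. Then $\M'$ is $\beta$-simulated by a mechanism on $X^{N'}$ that is $\epsilon$-DP with $\epsilon=2Ne^{\epsilon'}/(\beta N')$.
\end{lemma}

The last lemma uses standard arguments; compare the bounds for private sampling in \citep{rsss}.

\begin{lemma}\label{lem:low}
Let $K$ be even, and let $\M$ map $([K]\cup\{\bot\})^N$ to $[K]$. Suppose that whenever the samples are independent and uniform on a subset of $[K]$ of size at least $K/2$, the output equals one of them with probability at least $0.9$. Then
$$\epsilon^*(\M)\ge\ln(0.7K/N)\qquad\mbox{and}\qquad N^*_\epsilon(\M)\ge K/(16\epsilon).$$
\end{lemma}

\subsection{Proof of Lemma \ref{lem:lip}}

For $S\subseteq[N]$ put $S'=S\cup\{i\}$. Then $(d^{-i})^{-S}=(d^{-S})^{-i}=d^{-S'}$ and $|S'|\le|S|+1$. Therefore
$$l_d\le e^{\epsilon|S'|}p_{d^{-S'}}\le e^\epsilon\cdot e^{\epsilon|S|}p_{(d^{-i})^{-S}}.$$
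Minimizing over $S$ gives $l_d\le e^\epsilon l_{d^{-i}}$. Applying this inequality to $d^{-S}$ gives
$$e^{-\epsilon|S|}l_{d^{-S}}\le e^\epsilon\cdot e^{-\epsilon|S|}l_{(d^{-i})^{-S}}\le e^\epsilon u_{d^{-i}},$$
and maximizing over $S$ gives $u_d\le e^\epsilon u_{d^{-i}}$. Finally,
$$e^{-\epsilon|S|}l_{(d^{-i})^{-S}}\le e^\epsilon\cdot e^{-\epsilon|S'|}l_{d^{-S'}}\le e^\epsilon u_d,$$
and maximizing over $S$ gives $u_{d^{-i}}\le e^\epsilon u_d$. \qed

\subsection{Proof of Lemma \ref{lem:mass}}

For densities $p,q$ of $P,Q$ and real $a$, we have $(p-e^aq)_+\le p\cdot(e^{-a}p/q)^{\omega-1}$. Hence
$$\int(p-e^aq)_+\le e^{(\omega-1)(D_\omega(P\|Q)-a)}.$$
Let $\eta=e^{(\omega-1)(\tau-\epsilon)}=\beta/(3N)$. Taking $a=\epsilon|S|$ gives
\begin{equation}\label{eq:tails}
\int(p_d-e^{\epsilon|S|}p_{d^{-S}})_+\le\eta^{|S|},\qquad
\int(p_{d^{-S}}-e^{\epsilon|S|}p_d)_+\le\eta^{|S|}.
\end{equation}
The choice $S=\emptyset$ in (\ref{eq:env}) shows that $l_d\le p_d$ and $l_d\le u_d$ for every $d$. It follows that
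$$(p_d-u_d)_+\le p_d-l_d\le\sum_{S\ne\emptyset}(p_d-e^{\epsilon|S|}p_{d^{-S}})_+.$$
Since $l_{d^{-S}}\le p_{d^{-S}}$, we also have
$$(u_d-p_d)_+\le\sum_{S\ne\emptyset}(e^{-\epsilon|S|}p_{d^{-S}}-p_d)_+\le\sum_{S\ne\emptyset}(p_{d^{-S}}-e^{\epsilon|S|}p_d)_+.$$
By (\ref{eq:tails}), both right-hand sides have integral at most
$$\sum_{S\ne\emptyset}\eta^{|S|}=(1+\eta)^N-1\le e^{\beta/3}-1\le\beta/2.$$
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sub}}

A \emph{placement} is a map $\pi:[N]\to[N']\cup\{*\}$ that takes each value in $[N']$ at most once. For $d\in X^{N'}$, let $d_\pi\in X^N$ have $j$-th entry $\xi_{\pi(j)}$, where $\xi_*=\bot$. Put $\lambda=\beta N'/(2N)$, and give a placement with $k$ stars the weight $W(\pi)=k!\,\lambda^k$. The new mechanism draws $\pi$ with probability proportional to $W(\pi)$ and runs $\M'(d_\pi)$.

There are $\binom Nk N'!/(N'-N+k)!$ placements with $k$ stars. Their total weight, divided by that for $k=0$, is at most $(N\lambda/(N'-N))^k\le\beta^k$. So $\pi$ has no star with probability at least $1-\beta$. In that case $d_\pi\sim P^N$ whenever $d\sim P^{N'}$. This proves the simulation claim.

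For privacy, fix $i\in[N']$. Up to a factor independent of $d$, the output distribution is $A+B$, where
$$A=\sum_{\pi\mbox{\scriptsize\ omits }i}W(\pi)\,\M'(d_\pi),\qquad B=\sum_{\pi\mbox{\scriptsize\ uses }i}W(\pi)\,\M'(d_\pi).$$
If $\pi$ uses $i$, let $\pi'$ be $\pi$ with the value $i$ changed to a star. Then $\M'(d_\pi)\le e^{\epsilon'}\M'(d_{\pi'})$. A placement $\pi'$ that omits $i$ and has $k\ge1$ stars arises from exactly $k$ placements $\pi$. Their total weight is $k\,(k-1)!\,\lambda^{k-1}=W(\pi')/\lambda$. Hence
$$A\le A+B\le(1+e^{\epsilon'}/\lambda)A=(1+\epsilon)A.$$
Since $A$ does not depend on $\xi_i$, changing $\xi_i$ changes every probability by a factor of at most $1+\epsilon\le e^\epsilon$. \qed

\subsection{Proof of Lemma \ref{lem:low}}

Let $\M'$ be $\epsilon$-DP and $1/5$-close to $\M$, and draw $d$ uniformly from $[K]^N$. Since $\xi_i$ is independent of $d^{-i}$,
$$0.7\le\sum_i\Pr[\M'(d)=\xi_i]\le e^\epsilon\sum_i\Pr[\M'(d^{-i})=\xi_i]\le Ne^\epsilon/K.$$
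This proves the first bound.

For the second, identify $[K]$ with $[K/2]\times\{0,1\}$. For $\theta\in\{0,1\}^{K/2}$, let $P_\theta$ be uniform on the points $(j,\theta_j)$. Let $\theta^j$ be $\theta$ with bit $j$ flipped. Suppose that $\M'$ is $\epsilon$-DP on $N'$ samples, with $\epsilon\le1$, and that it $1/5$-simulates $\M$.

Fix an event and the distributions of all samples but one. Let $h(x)$ be the probability of the event when the remaining sample equals $x$. Then $\max h\le e^{2\epsilon}\min h$, so
$$\Ex_{P_\theta}h-\Ex_{P_{\theta^j}}h\le\frac2K(e^{2\epsilon}-1)\min h\le\frac{13\epsilon}K\,\Ex_{P_{\theta^j}}h.$$
Changing the distributions of the $N'$ samples one at a time gives
$$\Pr[\M'(P_\theta^{N'})=(j,\theta_j)]\le e^{13\epsilon N'/K}\Pr[\M'(P_{\theta^j}^{N'})=(j,\theta_j)].$$
Sum over $j$ and average over uniform $\theta$. The left side becomes the probability that the output lies in the support of the input distribution, which is at least $0.7$. The probabilities on the right concern outputs outside that support, so they add up to at most $0.3$. Thus $N'\ge K\ln(7/3)/(13\epsilon)\ge K/(16\epsilon)$. \qed

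\section{Proof of the Equivalence}

\subsection{From Group Privacy to Pure DP}

We first prove Theorem \ref{thm:main}(b). The hypothesis for $S=[N]$ shows that every $\M(d)$ has a density $p_d$ with respect to $\M(\bot,\ldots,\bot)$. Define $u_d$ by (\ref{eq:env}) with $\epsilon=\epsilon_0$, and put $Z_d=\int u_d$. By Lemma \ref{lem:mass}, $|Z_d-1|\le\beta/2$. Let $\M'(d)$ have density $u_d/Z_d$.

Integrating Lemma \ref{lem:lip} gives $|\ln(Z_d/Z_{d^{-i}})|\le\epsilon_0$. The same quantity is at most
$$\ln\frac{1+\beta/2}{1-\beta/2}\le\frac{\beta}{1-\beta/2}\le2\beta.$$
By Lemma \ref{lem:lip}, $\M'$ is therefore $(\epsilon_0+\min\{\epsilon_0,2\beta\})$-DP. By Lemma \ref{lem:mass},
$$1-\TV(\M(d),\M'(d))=\int\min\{p_d,u_d/Z_d\}\ge\frac{\int\min\{p_d,u_d\}}{1+\beta/2}\ge\frac{1-\beta/2}{1+\beta/2}\ge1-\beta.$$
This proves (b).

Under the hypothesis of (a), fact (F1) shows that $\M$ is $(\omega,\tau g)$-RDP for all groups with $\tau=\omega\mu^2/2$, for every $\omega>1$. The choice $\omega=1+\sqrt{2\ln(3N/\beta)}/\mu$ turns (\ref{eq:eps0R}) into (\ref{eq:eps0}). This proves (a).

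\subsection{From Pure DP to Group Privacy}

Let $\M$ be $\epsilon$-DP and let $|S|=g$. Then (F3) applies to $\M(d)$ and $\M(d^{-S})$ with $a=g\epsilon$. Put $r=\sqrt{8a}$. The function $G_r$ is convex and decreasing, passes through $(0,1)$ and $(1,0)$, and has the fixed point
$$\Phi(-r/2)\le\tfrac12e^{-r^2/8}=\tfrac12e^{-a}\le\frac1{1+e^a}=c.$$
Hence $G_r(c)\le c$. By convexity, $G_r$ lies below the piecewise linear function in (F3). This proves Theorem \ref{thm:main}(c). \qed

\subsection{Sample Complexity}

Apply Lemma \ref{lem:sub}, with $\epsilon'=\epsilon_0+2\beta$, to the mechanism $\M'$ of Theorem \ref{thm:main}. The value of $N'$ in Theorem \ref{thm:samples} is at least $2N$ and makes the result $\epsilon$-DP. The two total variation errors add up to $2\beta$. This proves Theorem \ref{thm:samples}. \qed

\section{Tightness}

We prove Theorem \ref{thm:tight}. Throughout, $X=[K]\cup\{\bot\}$, and $z_1,\ldots,z_K$ are independent standard normal variables. In parts (b)--(d), $N$ is sufficiently large.

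\subsection{Square Root Dependency}

Let $t=\Phi^{-1}(1-8/N)$ and $K=2\lfloor Ne^{\epsilon_1}/400\rfloor$. Since $\epsilon_1\ge10$,
$$100N\le Ne^{\epsilon_1}/210\le K\le Ne^{\epsilon_1}/200.$$
The mechanism outputs the $x\in[K]$ that maximizes
$$y_x=\mu\cdot{\bf 1}\{x\mbox{ occurs in }d\}+z_x.$$
Removing $g$ samples changes at most $g$ indicators, so it moves the mean of $y$ by at most $\mu\sqrt g$. Hence $\M$ is $G_{\mu\sqrt g}$-DP for all groups.

Let the samples be independent and uniform on at least $K/2$ values. We bound three failure events.
\begin{itemize}
\item The expected number of samples that repeat an earlier one is at most $N^2/K$. So fewer than $N/2$ distinct values occur with probability at most $2N/K\le0.02$.
\item If at least $N/2$ distinct values occur, then none of them has $y_x>\mu+t$ with probability at most $(1-8/N)^{N/2}\le e^{-4}<0.02$.
\item We have $\Phi(-t-\mu)=\int_t^\infty\Phi'(v)e^{-\mu v-\mu^2/2}\,dv\le e^{-\epsilon_1}\cdot8/N$. So some value that does not occur has $y_x>\mu+t$ with probability at most $8Ke^{-\epsilon_1}/N\le0.04$.
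\end{itemize}
Outside these events the output is one of the samples. Lemma \ref{lem:low} now gives $\epsilon^*(\M)\ge\epsilon_1-\ln300\ge\epsilon_1-6$ and $N^*_\epsilon(\M)\ge Ne^{\epsilon_1}/(3360\,\epsilon)$. This proves (a).

\subsection{A Single R\'enyi Order}

With probability $0.1$ the mechanism outputs a uniform element of $[K]$. Otherwise it picks a uniform position $i$ and outputs $\xi_i$, or a uniform element of $[K]$ if $\xi_i=\bot$. For even $K$ it meets the hypothesis of Lemma \ref{lem:low}.

Let $d$ and $d'$ differ in at most $g$ positions, and let $p_d,p_{d'}$ be the probability mass functions of the outputs. Write $p_d=b+a$, where $a$ is the contribution of the differing positions. Then $\sum_xa(x)\le g/N$ and $p_{d'}\ge b\ge1/(10K)$.

For $\omega>1$, Minkowski's inequality in $L^\omega(p_{d'})$ gives
$$\left\|\frac{p_d}{p_{d'}}\right\|_\omega\le1+\Big(\sum_xa(x)^\omega p_{d'}(x)^{1-\omega}\Big)^{1/\omega}\le1+\frac gN(10K)^{1-1/\omega}.$$
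Therefore
$$D_\omega(\M(d)\|\M(d'))\le\frac{\omega}{\omega-1}\cdot\frac gN(10K)^{1-1/\omega},$$
which is at most $\tau g$ for a suitable even $K=\Theta(N^{\omega/(\omega-1)})$. Lemma \ref{lem:low} proves (b).

For $\omega=1$,
$$D_1(\M(d)\|\M(d'))\le\sum_xb\ln\Big(1+\frac ab\Big)+\sum_xa\ln\frac{p_d}b\le\frac gN\big(1+\ln(10K)\big).$$
This is at most $\tau g$ for a suitable even $K=\Theta(e^{\tau N})$. Lemma \ref{lem:low} proves (c).

\subsection{Exponents Above One Half}

Let $r=\mu N^\kappa$ and $K=\lfloor e^{(r-2)^2/2}/10\rfloor$. The mechanism outputs the $x\in[K]$ that maximizes
$$y_x=\frac rN\cdot\#\{i:\xi_i=x\}+z_x.$$
Removing $g\le N$ samples moves the mean of $y$ by at most $rg/N\le\mu g^\kappa$.

On the data set $(x,\ldots,x)$ the output is $x$, except with probability at most $\Phi(-2)+K\Phi(2-r)\le0.03+0.05$. Suppose that an $\epsilon$-DP mechanism on $N'$ samples outputs $x$ on $(x,\ldots,x)$ with probability at least $0.7$, for every $x$. Then on $(\bot,\ldots,\bot)$ it outputs each $x$ with probability at least $0.7e^{-\epsilon N'}$. Hence
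$$\epsilon N'\ge\ln(0.7K)=(1-o(1))\,\mu^2N^{2\kappa}/2.$$
This applies with $N'=N$ to every $1/5$-close mechanism. It also applies to every $1/5$-simulation, by taking $P$ to be a point mass. This proves (d). \qed

\section{Convex Optimization and Batch Clipping}

\subsection{Proof of Proposition \ref{prop:erm}}

For this problem, the exponential mechanism of \citep{bst} is $\epsilon$-DP and has expected excess risk $O(D/(\epsilon N))$. Take $\epsilon=\mu^2/8$ and apply Theorem \ref{thm:main}(c). A constant output has excess risk at most $2$. This gives the upper bound.

For the lower bound, let $f(w,\xi)=-\langle w,\xi\rangle$ with $\|\xi\|\le1$ and $\bot=0$. Put $g=\min\{N,\lfloor D/(4\mu^2)\rfloor\}\ge1$. Draw $v$ uniformly from $\{\pm D^{-1/2}\}^D$, and let $d_v$ consist of $g$ copies of $v$ and $N-g$ blanks. An output $w$ has excess risk $(g/N)(1-\langle w,v\rangle)$.

By (F1), the joint distribution of $(v,w)$ has Kullback--Leibler divergence at most $\mu^2g/2$ from the one in which $w\sim\M(\bot,\ldots,\bot)$ is independent of $v$. Under the latter, $\Ex e^{\lambda\langle w,v\rangle}\le e^{\lambda^2/(2D)}$. The Donsker--Varadhan inequality gives
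$$\Ex\langle w,v\rangle\le\inf_{\lambda>0}\Big(\frac{\mu^2g}{2\lambda}+\frac\lambda{2D}\Big)=\mu\sqrt{g/D}\le\frac12.$$
So the expected excess risk is at least $g/(2N)\ge\frac12\min\{1,D/(8\mu^2N)\}$. \qed

\subsection{Proof of Proposition \ref{prop:batch}}

Let $\gamma=\beta/12$. Take densities with respect to $\nu=\M(\bot,\ldots,\bot)$, and let $\bar p$ be the density of $\M(P^N)$. For a batch $B\sim P^s$, let $p_B$ be the average of $p_{B_I}$ over all $N$-tuples $I$ of distinct positions in $B$. Then $\Ex p_B=\bar p$.

\medskip\noindent
{\bf Different batches give similar densities:} Put $c=4\mu^2$. By (F1) and (F2), $\int p_d^2/p_{d'}\le e^{cj}$ if $d$ and $d'$ differ in at most $j$ positions. Let $I$ and $I'$ share $j$ positions. Given the shared samples, $p_{B_I}$ and $p_{B_{I'}}$ are independent, with conditional means $\rho$ and $\rho'$. Resampling the shared samples turns each of these into $\bar p$. Since $\int p^2/q$ is jointly convex, both $\int\rho^2/\bar p$ and $\int\rho'^2/\bar p$ are at most $e^{cj}$. Hence so is $\int\rho\rho'/\bar p$.

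Now let $I$ and $I'$ be uniform and independent. A fixed set of $k$ positions lies in $I'$ with probability at most $(N/s)^k$. Expanding $e^{cj}=(1+(e^c-1))^j$ gives
$$\Ex\int p_B^2/\bar p\le\Ex e^{cj}\le\big(1+(e^c-1)N/s\big)^N.$$
For some $s=O(N^2)$ this is at most $1+\gamma^2$. By Cauchy--Schwarz, $\Ex\int|p_B-\bar p|\le\gamma$.

\medskip\noindent
{\bf Most batches select the same output:} Put $L=e^{\mu^2N}/\gamma$. By (F1) and convexity, $\int(\bar p-L)_+\le\int\bar p^2/L\le\gamma$. The public randomness is an i.i.d.\ sequence $(o_k,v_k)$, where $o_k\sim\nu$ and $v_k$ is independent and uniform on $[0,L]$. For a density $p$, let $J(p)$ be the first $k$ with $v_k\le p(o_k)$.

The output $o_{J(\bar p)}$ has density proportional to $\min\{\bar p,L\}$, so it is within distance $\gamma$ of $\M(P^N)$. Also $\Ex J(\bar p)\le2L$. Looking at the first $k$ accepted by either density shows that
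$$\Pr[J(p_B)\ne J(\bar p)]\le\frac{\Ex\int|p_B-\bar p|}{1-\gamma}\le2\gamma.$$
By Markov's inequality, the following holds with probability at least $1-10\gamma$ over the public randomness: $J(\bar p)\le L/\gamma$, and a random batch has $J(p_B)=J(\bar p)$ with probability at least $3/4$.

\medskip\noindent
{\bf Transmitting the index:} In that case $J(\bar p)$ has $O(N)$ bits. The batches of one shuffled epoch are independent. We reserve $O(\ln N)$ rounds for each bit, in which $\A$ returns the scalar $\pm C$ according to that bit of $J(p_B)$. Each transmission (\ref{eq:update}) then has a mean of magnitude at least $C/2$, with the sign given by the bit of $J(\bar p)$. It is subgaussian with variance parameter $C^2(1+4\sigma^2)$. So the signs of the averages give all bits, except with probability $\gamma$. The server outputs $o_k$ for the decoded index $k$. The total error is at most $12\gamma=\beta$. \qed

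\section{Interaction with the Server}\label{app:online}

We prove Proposition \ref{prop:online}. A history $h=(a_1,y_1,\ldots,a_t,y_t)$ lists the server's messages and the mechanism's answers. Let $p_d(h)$ be the product of the conditional densities of the answers, so that $\int p_d(h,a,y)\,dy=p_d(h)$ for every next message $a$. Define $l_d(h)$ by (\ref{eq:env}) with $\epsilon=\epsilon_0$. It equals $1$ on the empty history. The integral of a minimum is at most the minimum of the integrals, so $\int l_d(h,a,y)\,dy\le l_d(h)$.

Let $V\subseteq[N]$ contain each index independently with probability $\beta/N$. For a history with $t$ rounds put
$$q_d(h)=(1-\beta/R)^t\,\Ex_V\,l_{d^{-V}}(h).$$
After history $h$ and message $a$, the new mechanism answers $y$ with density $q_d(h,a,y)/q_d(h)$. With the remaining probability, which lies in $[\beta/R,1]$, it stops for good. This rule does not refer to the server's strategy.

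It suffices to consider deterministic strategies. Lemma \ref{lem:lip} gives $q_d\le e^{\epsilon_0}q_{d^{-i}}$. Restricting the expectation to the event $i\in V$ gives $q_d\ge(\beta/N)\,q_{d^{-i}}$. A complete transcript $h$ has density $q_d(h)$, and a transcript that stops after $h$ has density between $(\beta/R)\,q_d(h)$ and $q_d(h)$. This proves the stated value of $\epsilon$.

On complete transcripts, $q_d\ge(1-\beta/R)^R(1-\beta/N)^N\,l_d\ge(1-\beta)^2l_d$, and $l_d\le p_d$. Lemma \ref{lem:mass}, applied to the transcript under the given strategy with the order $\omega$ used for Theorem \ref{thm:main}(a), shows that $\int l_d\ge1-\beta/2$. The two transcript distributions therefore overlap in mass at least $(1-\beta)^2(1-\beta/2)\ge1-3\beta$. \qed

\end{document}
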